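\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Ubar}{\overline{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Note on the Cost of Estimating the Spectral Norm Reproducibly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Row sampling and power iteration estimate the spectral norm of an $n\times d$ matrix cheaply, but the estimate changes from run to run. We show that this cannot be repaired. An algorithm that works to finite precision, and returns a fixed constant-factor estimate with high probability on every real matrix with row norms in $(1,2)$, must compute $\Omega(d)$ matrix-vector products or read $\Omega(n)$ rows. The bound is tight, does not depend on the precision, and holds when the row norms are free. For exact products, without the row norms, we prove the weaker bound $\Omega(d^{1/3})$.
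\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$, $n\ge d$, have rows $a_1\T,\ldots,a_n\T$ and spectral norm $\norm{A}$. \citet{mi2011} estimates $\norm{A}^2$ to relative error $\epsilon$, with failure probability $\delta$, in one of two ways. The first computes $O(\epsilon^{-1}\log(d/\epsilon\delta))$ products with $A$ and $A\T$. The second computes the row norms and then samples $O(d\epsilon^{-2}\log(d/\delta))$ rows. Citing \citet{kw1992}, that paper remarks that the algorithm has to be randomized. We ask whether its \emph{answer} has to be random too.

Fix $K\ge1$ and $\delta<1/2$. An algorithm is a \emph{reproducible $K$-estimator} on a set of inputs if, for each $A$ in the set, there is a number $f(A)$ with
\[
\norm{A}^2\le f(A)\le K\norm{A}^2
\]
which the algorithm outputs with probability at least $1-\delta$. This is pseudo-determinism in the sense of \citet{gg2011}. After rescaling, relative error $\epsilon$ corresponds to $K=(1+\epsilon)/(1-\epsilon)$. The requirement is natural when the estimate fixes a step size, or a numerical rank, for a later computation. It also looks mild: rounding a randomized $K$-estimate up to a power of $K$ gives a $K^2$-estimate that takes one of only two values. We show that going from two values to one loses the savings of both methods.

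Our algorithms may compute products $Ax$ and $A\T y$, and read rows of $A$, adaptively and in any order. We write $q$ and $r$ for bounds, valid on every admissible input, on the expected numbers of products and of rows read. An algorithm has \emph{finite precision} if it is a probability distribution on finitely many finite decision trees, each of which learns about the vectors it has obtained by comparing linear functions of them with constants. Comparisons are free. This covers every algorithm that uses boundedly many random bits and boundedly many digits of each product and row, however large the bounds, and whatever it computes from those digits. The algorithm has \emph{free row norms} if its trees may also compare any $\norm{a_i}^2$ with any constant.

\begin{theorem}\label{thm:main}
Suppose that a finite precision algorithm with free row norms is a reproducible $K$-estimator on the matrices in $\R^{n\times d}$ whose rows all have norm in $(1,2)$. Then
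\[
\frac{4Kq}{d}+\frac{2r}{n}\ \ge\ (1-2\delta)\Bigl(1-\frac Kd\Bigr).
\]
\end{theorem}

For example, if $\epsilon=1/2$, $\delta=1/4$ and $d\ge6$, then $q\ge d/96$ or $r\ge n/16$. This is tight up to the constants, because $d$ products or $n$ rows reveal the whole matrix. Without reproducibility, $O(\log d)$ products or $O(d\log d)$ rows suffice, since both methods above tolerate fine enough rounding on these inputs. The bound has to vanish near $K=d$, where the Frobenius norm is a valid answer. Without the row norms, $K$ plays no role.

\begin{theorem}\label{thm:sharp}
Let $\norm{\cdot}$ be any norm on $\R^N$. Suppose that a finite precision algorithm, all of whose comparisons are linear in the input, is a reproducible $K$-estimator on $\{x:1/2<\norm{x}^2<2K\}$. Then, on some such input, the linear functions that it examines span a space of expected dimension at least $(1-2\delta)N$. In particular, for the spectral norm without free row norms,
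\[
\frac qd+\frac rn\ \ge\ 1-2\delta .
\]
\end{theorem}

For $K>1$, reading everything with probability $1-\delta$ and otherwise giving up achieves $q/d+r/n=1-\delta$. So the constant is sharp as $\delta\to0$. Our last result drops the assumption of finite precision, and gives a weaker bound.

\begin{theorem}\label{thm:exact}
Suppose that a Borel measurable randomized algorithm sees its input only through at most $q$ exact products, and is a reproducible $K$-estimator on $\R^{d\times d}$ with $\delta\le1/3$. Then $q\ge c\,(d/\ln^2(2K))^{1/3}$, for an absolute constant $c>0$.
\end{theorem}

Lower bounds for ordinary randomized eigenvalue algorithms were given by \citet{ser2018} and \citet{bhsw2020}; at constant $\epsilon$, no bound of that kind can exceed $O(\log d)$. The closest work on reproducibility is that of \citet{ggmw2020}. Building on \citet{hw2013}, they show that a reproducible constant-factor estimate of the Euclidean norm on $\R^N$ needs a linear sketch of dimension $\Omega(N)$. Their measurements are exact but non-adaptive, so power iteration is not covered. Recent streaming bounds for frequency moments \citep{freq2026} rest on one-way communication, and do not cover it either. In adaptive models, \citet{gav2024} proved an $\Omega(\sqrt N)$ bound for approximate majority with parity queries, and \citet{goos2025} carried his argument over to communication protocols. We know of no earlier bound beyond $\log d$ for adaptive products at constant $\epsilon$.

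We borrow three ideas. Examining an extreme accepted input is the standard argument for bit queries \citep[see][]{ggr2013,gav2024}. Perturbing an input along a flag of faces, at widely separated scales, is the method of \citet{gkms1996} for randomized trees that recognize a given convex polyhedron or union of hyperplanes. Theorem~\ref{thm:exact} adapts the stage-by-stage argument of \citet{gav2024} to Gaussian inputs. In our setting the accepted set is chosen by the algorithm and need not be convex, and comparisons cost nothing. The main new step is Lemma~\ref{lem:rank}, which bounds the rank of the outer normals of this set.

All three theorems bound access to $A$; they do not bound the running time of an algorithm that reads all of $A$. Theorems~\ref{thm:main} and~\ref{thm:sharp} use reproducibility on inputs with more digits than the algorithm reads, so they do not apply when the input is promised to have, say, small integer entries. We do not know whether the factor $K$ multiplying $q$ in Theorem~\ref{thm:main}, or the exponent in Theorem~\ref{thm:exact}, can be improved. The next section proves the first two theorems, and Section~\ref{sec:exact} proves the third.

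\section{Bounding the Cost at Finite Precision}

Put $\gamma=1-2\delta$. The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item Compare the output with a threshold. Up to its boundary, the set of accepted inputs is a finite union of polyhedra.
\item Show that every outer normal of this set has low rank, once a few rows are deleted.
\item Maximize over this set a function whose gradient has low rank only at matrices of low rank. The maximizer has a large spectral norm.
\end{enumerate}

We first fix notation for step 1. Consider a distribution on finitely many finite trees $T$ which accept or reject an input $x\in\R^N$. Each comparison finds the sign of $\ip{w}{x}-c$, for some $w\ne0$. Let $p(x)$ be the probability of acceptance, and let $V_T(x)$ be the span of the vectors $w$ that $T$ uses on input $x$. We assume that there is an open set $\Omega$ such that
\begin{equation}\label{eq:gap}
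p(x)\ge1-\delta\quad\text{or}\quad p(x)\le\delta,\qquad\text{for every }x\in\Omega .
\end{equation}
This holds if a reproducible estimator on $\Omega$ is made to accept when its output is at most a fixed threshold.

The finitely many hyperplanes $\ip{w}{x}=c$ cut $\R^N$ into open chambers, and $p$ is constant on each. Let $U$ be the union of the chambers on which $p\ge1-\delta$, and let $\Ubar$ be its closure. By a \emph{solid cone} we mean a nonempty finite union of closed convex polyhedral cones, each with nonempty interior. Near any $x^*\in\Ubar\cap\Omega$, the set $\Ubar$ coincides with $x^*+C$ for a solid cone $C$. We call $G$ an \emph{outer normal} at $x^*$ if $\ip{G}{z}\le0$ for all $z\in C$. It is \emph{strict} if $\ip{G}{z}<0$ for all nonzero $z\in C$. If a smooth function has a local maximum on $\Ubar$ at $x^*$, then its gradient there is an outer normal.

For matrices we use the trace inner product, and $G_I$ denotes the rows of $G$ indexed by $I$. Step 2 is the following lemma.

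\begin{lemma}\label{lem:rank}
Suppose that the inputs are $n\times d$ matrices, that \eqref{eq:gap} holds, and that the comparisons are made on products and rows whose expected numbers are at most $q$ and $r$ on $\Omega$. If $G$ is an outer normal at a point of $\Ubar\cap\Omega$, then there is a set $I$ of at least $n-2r/\gamma$ rows with $\rank G_I\le 2q/\gamma$.
\end{lemma}

We deduce the main theorem first, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor 2q/\gamma\rfloor+1$. If $k>d$, then $q\ge\gamma d/2$ and the claim holds, so assume $k\le d$. The squared row norms are compared with only finitely many constants. Choose $1<\alpha<\beta<4$ so that $(\alpha,\beta)$ contains none of them; $\beta/\alpha$ can be as close to $1$ as we like. Let
\[
\Omega=\{A:\ \alpha<\norm{a_i}^2<\beta\text{ for all }i\}.
\]
Every comparison of a row norm has a fixed outcome on $\Omega$, so we remove these comparisons from the trees. Accept when the output is at most $\tau=K\beta n/d$. Then \eqref{eq:gap} holds.

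The set $\Omega$ contains a matrix with rows of equal length for which $A\T A$ is a multiple of the identity (an equal-norm tight frame, which exists for all $n\ge d$). This matrix and all nearby ones have $\norm{A}^2<\beta n/d$, and hence $f(A)<\tau$. So $U\cap\Omega$ is nonempty. On the other hand, $\norm{A}^2\le f(A)\le\tau$ on $U\cap\Omega$, and by continuity
\begin{equation}\label{eq:small}
\norm{A}^2\le\tau\qquad\text{for all }A\in\Ubar\cap\Omega .
\end{equation}

Let $B\in\R^{n\times d}$ have rows $v_i\T=(1,i,\ldots,i^{k-1},0,\ldots,0)$. It has rank $k$, and any $k$ of its rows are independent. Define
\[
\Phi(A)=\ip{B}{A}+\sum_{i=1}^n\ln\bigl((\norm{a_i}^2-\alpha)(\beta-\norm{a_i}^2)\bigr).
\]
Since $\Omega$ is bounded and $\Phi\to-\infty$ at its boundary, $\Phi$ attains its maximum over $\Ubar\cap\Omega$. From now on, let $A$ be a maximizer. Then $G=\nabla\Phi(A)$ is an outer normal, and its rows have the form
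\[
g_i=v_i+\mu_ia_i,\qquad \mu_i\in\R .
\]
Take $I$ from Lemma~\ref{lem:rank}, so that $\rank G_I\le k-1$.

Let $Z=\{i\in I:\mu_i=0\}$. The vectors $v_i=g_i$, $i\in Z$, lie in the row space of $G_I$. Hence $|Z|\le k-1$, and these vectors are independent. They also lie in the row space of $B$, so the sum of the two row spaces has dimension at most $2k-1-|Z|$. That sum contains $a_i$ for every $i\in I\setminus Z$. Therefore
\[
\rank A_I\le 2k-1\le \frac{4q}{\gamma}+1 .
\]
Combining this with \eqref{eq:small},
\[
\alpha\Bigl(n-\frac{2r}{\gamma}\Bigr)
\le\norm{A_I}_F^2
\le\rank(A_I)\,\norm{A}^2
\le\Bigl(\frac{4q}{\gamma}+1\Bigr)\frac{K\beta n}{d}.
\]
Letting $\beta/\alpha\to1$ and rearranging gives the theorem.
\end{proof}

To prove Lemma~\ref{lem:rank}, we need an accepted input that has many rejected neighbors. The next lemma supplies one without any assumption of convexity. For a basis $b_1,\ldots,b_N$, write
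\[
z(t)=\sum_{i=1}^Nt^ib_i,\qquad z_j(t)=z(t)-2t^jb_j .
\]

\begin{lemma}\label{lem:flag}
Let $C$ be a solid cone in a Euclidean space of dimension $N$, and let $g$ be a linear function with $g\le0$ on $C$. There are a basis $b_1,\ldots,b_N$ and an integer $0\le s\le N$ such that $g(b_j)=0$ for $j\le s$ and, for all small $t>0$,
\[
z(t)\in C,\qquad z_j(t)\notin C\quad\text{for every }j>s .
\]
If $g<0$ on $C\setminus\{0\}$, then we may take $s=0$.
\end{lemma}

\begin{proof}
We use induction on $N$; the case $N=0$ is trivial. Consider a nonzero $b_1\in C$ and a hyperplane $H$ through the origin with $b_1\notin H$. For each convex piece of $C$ that contains $b_1$, keep only those defining inequalities that are tight at $b_1$. The resulting cone has nonempty interior, is invariant under translation along $b_1$, and agrees with the piece near $b_1$. Intersect these cones with $H$, and let $C'$ be the union. Then $C'$ is a solid cone in $H$. The remaining pieces are at positive distance from $b_1$, so
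\begin{equation}\label{eq:local}
b_1+z\in C\iff z\in C',\qquad\text{for all small }z\in H .
\end{equation}
Suppose that the induction hypothesis for $C'$ gives a basis $b_2,\ldots,b_N$ of $H$ and an integer $s'$. Dividing $z(t)$ and $z_j(t)$ by $t$ and using \eqref{eq:local}, we get $z(t)\in C$, and $z_j(t)\notin C$ for $j>s'+1$. It remains to choose $b_1$, $H$ and a linear function on $H$.

Suppose first that $g(b_1)=0$ for some nonzero $b_1\in C$. Take any $H$. By \eqref{eq:local}, $g\le0$ on $C'$. Apply the induction hypothesis to the restriction of $g$, and put $s=s'+1$.

Otherwise $g<0$ on $C\setminus\{0\}$, and the slice $Q=C\cap\{g=-1\}$ is nonempty and compact. Let $b_1$ be a point of $Q$ of greatest length, and let $H=\ker g$. For nonzero $z\in C'$ and small $u>0$, we have $b_1+uz\in Q$. Hence $2u\ip{b_1}{z}+u^2\ip{z}{z}\le0$, and so $\ip{b_1}{z}<0$. The induction hypothesis, applied to $\ip{b_1}{\cdot}$, gives $s'=0$. Finally, $g(z_1(t))=t>0$, so $z_1(t)\notin C$ and we may put $s=0$.
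\end{proof}

Given a basis, define the \emph{index} of a nonzero vector $w$ to be the least $j$ with $\ip{w}{b_j}\ne0$. Vectors with distinct indices are linearly independent.

\begin{lemma}\label{lem:index}
Assume \eqref{eq:gap}, and let $G$ be an outer normal at $x^*\in\Ubar\cap\Omega$. Take $b_1,\ldots,b_N$ and $s$ from Lemma~\ref{lem:flag}, applied to the cone of $\Ubar$ at $x^*$ and to $g=\ip{G}{\cdot}$. There is an input $y\in\Omega$ such that, for every $j>s$,
\[
\Pr_T\bigl[V_T(y)\text{ contains a vector of index }j\bigr]\ge\gamma .
\]
\end{lemma}

\begin{proof}
Let $y=x^*+z(t)$ and $y_j=x^*+z_j(t)$. For small $t>0$ these points lie in $\Omega$, and each of the finitely many functions $\ip{w}{\cdot}-c$ in the trees behaves as follows. If it is nonzero at $x^*$, it has the same sign at $x^*$, $y$ and all the $y_j$. If it vanishes at $x^*$ and $w$ has index $i$, then it has the sign of $\ip{w}{b_i}$ at $y$ and at each $y_j$ with $j\ne i$, and the opposite sign at $y_i$.

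In particular, all these points lie in chambers. Since $y\in\Ubar$, we have $p(y)\ge1-\delta$. For $j>s$ we have $y_j\notin\Ubar$, so $p(y_j)\le\delta$ by \eqref{eq:gap}. A tree that uses no vector of index $j$ on $y$ follows the same path on $y_j$. The other trees therefore have total probability at least $p(y)-p(y_j)\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Omega=\{1/2<\norm{x}^2<2K\}$, and accept when the output is at most $K$. The closure $P$ of $U\cap\Omega$ contains every $x$ with $\norm{x}=1$, and it is contained in $\{\norm{x}^2\le K\}$. Let $x^*$ be a point of $P$ of greatest Euclidean length. Since $x^*/\norm{x^*}\in P$, we have $\norm{x^*}\ge1$, so $x^*\in\Omega$.

For nonzero $z$ in the cone at $x^*$ and small $u>0$, we have $x^*+uz\in P$, which forces $\ip{x^*}{z}<0$. So $x^*$ is a strict outer normal at $x^*$, and Lemma~\ref{lem:index} applies with $s=0$. Summing over $j$, the expected dimension of $V_T(y)$ is at least $\gamma N$. For matrices, a product adds at most $n$ to this dimension and a row adds at most $d$. Hence $qn+rd\ge\gamma nd$.
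\end{proof}

This count of dimensions does not give Lemma~\ref{lem:rank}, because there the normal need not be strict and $N-s$ may be small. We give each index a weight instead, taken from a monomial of a determinant.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Take the basis, $s$ and $y$ from Lemma~\ref{lem:index}, with $N=nd$. On input $y$, let $q_T$ be the number of products that $T$ computes, and let $R_T$ be the set of rows that it reads. Let
\[
I=\{i:\ \Pr[i\in R_T]\le\gamma/2\}.
\]
These $n$ probabilities sum to at most $r$, so $|I|\ge n-2r/\gamma$. Let $\ell=\rank G_I$; we may assume $\ell\ge1$. Choose an $\ell\times\ell$ minor $D$, on a set of rows $I'\subseteq I$, with $D(G)\ne0$.

The space $W=\{w:\ip{w}{b_j}=0\text{ for }j\le s\}$ contains $G$, and it has coordinates $\theta_j=\ip{w}{b_j}$, $j>s$. On $W$, the minor $D$ is a nonzero homogeneous polynomial of degree $\ell$ in these coordinates. Let $\prod_{j>s}\theta_j^{m_j}$ be its leading monomial in the lexicographic order with $\theta_N\succ\cdots\succ\theta_{s+1}$. The exponents $m_j$ sum to $\ell$, and they do not depend on $T$.

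Fix $T$, and let $J_T$ be the set of $j>s$ that occur as indices of vectors in $V_T(y)$. We claim that
\begin{equation}\label{eq:weights}
\sum_{j\in J_T}m_j\ \le\ e_T,\qquad\text{where } e_T=q_T+|I'\cap R_T| .
\end{equation}
For each $j>s$, choose $w_j$ of index $j$ with $\ip{w_j}{b_j}=1$, taking it from $V_T(y)$ when $j\in J_T$. These vectors form a basis of $W$. At $w=\sum_ju_jw_j$, the coordinate $\theta_j$ equals $u_j$ plus a linear combination of the $u_i$ with $i<j$. This substitution turns each monomial in $\theta$ into the same monomial in $u$ plus lexicographically smaller ones. So $\prod_ju_j^{m_j}$ has a nonzero coefficient in $D(\sum_ju_jw_j)$.

A linear function of the product $Ax$ is the inner product of $A$ with a matrix of the form $zx\T$, and likewise for products with $A\T$. Every element of $V_T(y)$ is therefore a sum of $q_T$ matrices of rank at most one and a matrix supported on the rows $R_T$. Its restriction to the rows $I'$ has rank at most $e_T$. For square matrices $X$ and $Y$, the degree of $\det(X+\lambda Y)$ in $\lambda$ is at most $\rank Y$. Thus, for every $u$,
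\[
D\Bigl(\sum_{j\notin J_T}u_jw_j+\lambda\sum_{j\in J_T}u_jw_j\Bigr)
\]
has degree at most $e_T$ in $\lambda$. It follows that every monomial of $D(\sum_ju_jw_j)$ has total degree at most $e_T$ in the variables $u_j$, $j\in J_T$. This proves \eqref{eq:weights}.

Now take expectations in \eqref{eq:weights}. By Lemma~\ref{lem:index} and the choice of $I$,
\[
\gamma\ell\ \le\ \sum_{j>s}m_j\Pr[j\in J_T]\ \le\ q+\frac{\gamma\ell}{2},
\]
and so $\ell\le2q/\gamma$.
\end{proof}

\section{Bounding the Cost in Exact Arithmetic}\label{sec:exact}

With exact products, the accepted set need not be polyhedral. We instead widen a Gaussian that lies mostly inside this set, by a factor too small for the algorithm to notice. Conditioning on an accepting run brings the Gaussian back inside, at the price of some dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Clearly $q\ge1$. Let $S=\{A:f(A)\le K\}$. Comparing the output with $K$, and taking a majority over a constant number of runs, decides membership in $S$ with error at most $1/20$. This test makes at most $m=c_1qd$ scalar linear measurements, where $c_1$ is an absolute integer constant. The set $S$ is Borel, because the acceptance probability is a Borel function of $A$, and
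\[
\{\norm{A}\le1\}\subseteq S\subseteq\{\norm{A}_F^2\le Kd\}.
\]
Call $(\ell,\sigma)$ \emph{good} if $S$ has probability at least $9/10$ under some isotropic Gaussian, with any center and with variance $\sigma^2$ in each direction, on an affine subspace of dimension $\ell$. Let $h=1/(3\sqrt m)$. We claim that
\begin{equation}\label{eq:stage}
\text{if $(\ell,\sigma)$ is good and $\ell\ge m$, then $(\ell-m,\,e^h\sigma)$ is good.}
\end{equation}

Let $L$ be the subspace and $A_0$ the center. On inputs $A\in L$, we may assume that the test measures $A-A_0$ along exactly $m$ adaptively chosen orthonormal directions parallel to $L$: orthogonalize its measurements, skip the redundant ones, and pad at the end. Suppose that $A$ is isotropic Gaussian on $L$, with center $A_0$ and variance $\nu^2$. By induction on the measurements, the answers are independent $N(0,\nu^2)$ variables, independent of the random seed. Given the seed and the answers, $A$ is isotropic Gaussian with variance $\nu^2$ on an affine subspace of dimension $\ell-m$.

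The Kullback--Leibler divergence between the laws of the answers for $\nu=\sigma$ and for $\nu=e^h\sigma$ is
\[
m\Bigl(h+\frac{e^{-2h}-1}{2}\Bigr)\le mh^2=\frac19 .
\]
By Pinsker's inequality, the two acceptance probabilities differ by less than $1/4$. For $\nu=e^h\sigma$, the test therefore accepts with probability at least $\frac{9}{10}\cdot\frac{19}{20}-\frac14>\frac12$. The probability that it accepts while $A\notin S$ is at most $1/20$. Hence $\Pr[A\in S\mid\text{accept}]\ge9/10$, and the same bound holds given some fixed seed and answers. This proves \eqref{eq:stage}.

A $d\times d$ standard Gaussian matrix has expected spectral norm at most $2\sqrt d$. By Markov's inequality, $(d^2,1/(20\sqrt d))$ is good. Applying \eqref{eq:stage} $R=\lfloor d^2/(2m)\rfloor$ times gives a good pair with
\[
\ell\ge \frac{d^2}{2},\qquad \sigma=\frac{e^{Rh}}{20\sqrt d}.
\]
An isotropic Gaussian gives a ball the most mass when the two have the same center, so $\Pr[\sigma^2\chi^2_\ell\le Kd]\ge9/10$. The median of $\chi^2_\ell$ is at least $\ell/3$. Therefore $\sigma^2\ell/3\le Kd$, which gives
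\[
2Rh\le\ln(2400K).
\]
If $R=0$, then $q>d/(2c_1)$ and the theorem holds. Otherwise $R\ge d^2/(4m)$, so $d^2\le6m^{3/2}\ln(2400K)$. Substituting $m=c_1qd$ completes the proof.
\end{proof}

\end{document}
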